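\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}

\begin{document}

\title{\Large\bf A short proof by matching for the permutation test of the multivariate coefficient of variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ditzhaus and Smaga showed that the permuted Wald-type statistics for the multivariate coefficient of variation and for the standardized mean are asymptotically chi-square distributed in general factorial designs, whether or not the null hypothesis holds. We give a short proof under the same assumptions. The pooled data are matched with an independent sample from the mixture of the group distributions, and the matched pairs are permuted together. A second moment calculation shows that the matching errors vanish from all contrasts, and the same matching gives the consistency of the variance estimators. The theorem then follows from the law of large numbers and the central limit theorem for i.i.d.\ vectors. No limit theorem for permutations, triangular arrays or empirical processes is used.
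\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficient of variation expresses the standard deviation in units of the mean and so makes variability comparable across scales. For a random vector with mean $\mu$ and covariance matrix $\Sigma$, \citet{VN1996} proposed the multivariate coefficient of variation (MCV) $(\mu\trans\Sigma^{-1}\mu)^{-1/2}$. Its reciprocal is called the standardized mean. \citet{DS2022} constructed Wald-type permutation tests for both parameters in factorial designs, and later treated other versions of the MCV \citep{DS2023}. Their main result is Theorem~4 of the arXiv version of the first paper, whose numbering we use. It says that the permutation distribution of the test statistic tends to the chi-square null limit, even if the groups have different distributions and even if the null hypothesis is false.

The difficulty is that permuted observations are dependent. Ditzhaus and Smaga handle this with a $k$-sample extension of the Donsker theorem for the permutation empirical process, followed by a uniform delta method \citep[Sections 3.7 and 3.9]{vdVW1996}. Two other routes to results of this kind are well established. \citet{CR2013} compare the permuted data with a sample from the mixture of the group distributions. They combine a coupling with a contiguity argument for hypergeometric and multinomial laws and with Hoeffding's criterion on two independent permutations. Alternatively, one can condition on the data and invoke a finite population central limit theorem, together with a separate consistency result for sample covariances \citep{LD2017}. The main work is then contained in the quoted central limit theorem.

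Here we fix the data, draw an i.i.d.\ sample from the mixture, match the two samples as closely as possible, and permute the pairs. This gives a complete proof in which
\begin{enumerate}[(i)]
\item the only central limit theorem is the classical one for i.i.d.\ vectors, so that no Lindeberg condition, contiguity or process convergence has to be verified;
\item one construction treats both the estimators and their variance estimators, although the latter contain fourth sample moments and no higher moments are assumed;
\item the mean value theorem takes the place of the uniform delta method;
\item the joint limit law of the dependent permuted groups is never computed.
\end{enumerate}

The ingredients have clear antecedents. The comparison with the mixture is the guiding principle of \citet{CR2013}. The closest method is that of \citet{Hajek1961}, who used ranks to approximate a linear permutation statistic in mean square by a sum of independent variables. Our identity \eqref{eqn:var} is the classical variance formula behind that method. \citet{HHH2023} obtained a multivariate H\'ajek representation for the ranks defined by optimally pairing a sample with a grid; see also \citet{DebSen2023}. In our argument the data play the role of the grid. Only the cost of the pairing matters, so neither densities nor a limiting transport map are needed. That this cost tends to zero is a known property of the Mallows distance, which \citet{BF1981} used in a similar spirit for the bootstrap. We prove it directly. Our contribution is to combine these ideas into a direct reduction of the studentized permutation theorem to the i.i.d.\ case.

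Section~\ref{sec:setup} describes the model and Section~\ref{sec:wald} the Wald-type statistics. Section~\ref{sec:perm} states the permutation theorem and the coupling behind it, and Section~\ref{sec:concl} comments on the scope of the argument. The appendix contains the proofs, none of which uses a result from the works cited above.

\section{The set-up}\label{sec:setup}

Let $X_{ij}$, $i=1,\ldots,k$, $j=1,2,\ldots$, be independent random vectors in $\R^d$, where $X_{ij}$ has distribution $P_i$. In a factorial design, $i$ runs through the combinations of factor levels. We observe the first $n_i$ vectors of group $i$ and write $\mathbf X$ for all $n=n_1+\cdots+n_k$ observations. Limits are taken as $n\to\infty$ with
\begin{equation}\label{eqn:sizes}
n_i/n\to\kappa_i\in(0,1).
\end{equation}
Each $P_i$ has finite fourth moments, a mean $\mu_i\neq0$ and a regular covariance matrix $\Sigma_i$. The standardized mean and the MCV of group $i$ are
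\[
B_i=(\mu_i\trans\Sigma_i^{-1}\mu_i)^{1/2},\qquad C_i=1/B_i .
\]
The estimators $\widehat B_i$ and $\widehat C_i$ are obtained by inserting the sample mean $\widehat\mu_i$ and the sample covariance matrix $\widehat\Sigma_i$. All sample covariances have divisor $n_i$.

To treat both parameters at once, let $\theta$ stand for either $C$ or $B$, and write $\theta=(\theta_1,\ldots,\theta_k)\trans$. The null hypothesis is
\[
\mathcal H_{0,\theta}:\ T\theta=0,
\]
where $T$ has $k$ columns and rank $r\geq1$, and $T\one=0$ for the vector $\one$ of ones. Thus $T$ may be a contrast matrix $H$ or the associated projection $H\trans(HH\trans)^+H$, where $^+$ denotes the Moore--Penrose inverse. We write $|\cdot|$ for the Euclidean norm of vectors and matrices.

\section{Wald-type test statistic}\label{sec:wald}

Put $p=d+d^2$ and
\[
f(x)=\begin{pmatrix}x\\ x\otimes x\end{pmatrix}\in\R^p .
\]
Let $m_i$ and $V_i$ be the mean and the covariance matrix of $f(X_{i1})$, and let $\widehat m_i$ and $\widehat V_i$ be their sample versions in group $i$. Define the row vector
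\begin{equation}\label{eqn:A}
A(\mu,\Sigma)=\bigl(\,2(1+a\trans\mu)\,a\trans,\ -(a\otimes a)\trans\,\bigr),\qquad a=\Sigma^{-1}\mu ,
\end{equation}
and the variance estimators
\[
\widehat\sigma^2_{i,C}=\frac{n}{4n_i}\,\widehat B_i^{-6}\,A(\widehat\mu_i,\widehat\Sigma_i)\,\widehat V_i\,A(\widehat\mu_i,\widehat\Sigma_i)\trans,
\qquad
\widehat\sigma^2_{i,B}=\widehat B_i^{4}\,\widehat\sigma^2_{i,C}.
\]
The Wald-type statistic is
\[
S_{n,\theta}=n\,(T\widehat\theta)\trans(T\widehat DT\trans)^+T\widehat\theta,
\qquad
\widehat D=\diag(\widehat\sigma^2_{1,\theta},\ldots,\widehat\sigma^2_{k,\theta}).
\]
This is exactly the statistic of \citet{DS2022}. They write $\widehat V_i$ in blocks $\widehat\Sigma_i,\widehat\Psi_{i3},\widehat\Psi_{i4}$, and they write the first block of \eqref{eqn:A} as $2a\trans-(a\otimes a)\trans\widetilde D(\mu)$, where $\widetilde D(\mu)=-(I_d\otimes\mu+\mu\otimes I_d)$. If some $\widehat\Sigma_i$ is singular or some $\widehat\mu_i$ is zero, the statistic may be given any fixed value. This event will have probability tending to zero, also after permutation.

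Degenerate limits are excluded by the assumption of Ditzhaus and Smaga. They call a coordinate of a random vector \emph{conditionally two-point distributed} if its conditional law, given the other coordinates, is almost surely carried by at most two points.

\begin{assump}\label{ass}
None of the vectors $X_{11},\ldots,X_{k1}$ has a conditionally two-point distributed coordinate.
\end{assump}

Both parameters are smooth functions of $m_i$. For $u\in\R^d$ and $M\in\R^{d\times d}$ let
\[
q(u,\vect M)=u\trans(M-uu\trans)^{-1}u ,
\]
and let $U\subset\R^p$ be the open set on which the inverse exists and $q>0$. Put $g=q^{-1/2}$ if $\theta=C$ and $g=q^{1/2}$ if $\theta=B$. Since $q$ is a rational function, $g$ is continuously differentiable on $U$, and $\theta_i=g(m_i)$. The next lemma contains everything else that we need to know about the MCV.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[(i)]
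\item If $\widehat m_i\in U$, then
\begin{equation}\label{eqn:plugin}
\widehat\theta_i=g(\widehat m_i),\qquad
\widehat\sigma^2_{i,\theta}=\frac{n}{n_i}\,\nabla g(\widehat m_i)\trans\,\widehat V_i\,\nabla g(\widehat m_i).
\end{equation}
\item Let Assumption~\ref{ass} hold. Let $\xi$ have non-zero mean and a distribution that is a convex combination of $P_1,\ldots,P_k$. Then the mean $m$ and the covariance matrix $V$ of $f(\xi)$ satisfy $m\in U$ and $\nabla g(m)\trans V\,\nabla g(m)>0$.
\end{enumerate}
\end{lemma}

We also need some familiar properties of the quadratic form
\[
W(v,D)=(Tv)\trans(TDT\trans)^+Tv,
\]
in terms of which $S_{n,\theta}=W(n^{1/2}\widehat\theta,\widehat D)$.

\begin{lemma}\label{lem:wald}
Let $v$ range over $\R^k$ and $D$ over the diagonal matrices with positive diagonal. Then $W$ is continuous, $W(v,D)>0$ if $Tv\neq0$, and $W(G,D)\sim\chi^2_r$ if $G\sim N(0,D)$.
\end{lemma}

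The two lemmas give the behaviour of the unpermuted statistic \citep[Theorems 1--3]{DS2022}.

\begin{theorem}\label{theo:asy}
Let Assumption~\ref{ass} hold, and let $D$ be the diagonal matrix with entries $\kappa_i^{-1}\nabla g(m_i)\trans V_i\nabla g(m_i)$. Then $n^{1/2}(\widehat\theta-\theta)\dto N(0,D)$. Moreover, $S_{n,\theta}\dto\chi^2_r$ if $T\theta=0$, and $S_{n,\theta}\pto\infty$ if $T\theta\neq0$.
\end{theorem}

\section{Permutation method}\label{sec:perm}

List the $n$ vectors $f(X_{ij})$ as $z_1,\ldots,z_n$, suppressing the dependence of the list on $n$. Split $\{1,\ldots,n\}$ into fixed blocks $J_1,\ldots,J_k$ of sizes $n_1,\ldots,n_k$. Let $\pi$ be a uniformly distributed permutation of $\{1,\ldots,n\}$, independent of the data. The $i$th permuted group consists of the observations belonging to $z_{\pi(j)}$, $j\in J_i$. A superscript $\pi$ marks quantities computed from the permuted groups.

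\begin{theorem}\label{theo:perm}
Let Assumption~\ref{ass} hold and let $\sum_{i=1}^k\kappa_i\mu_i\neq0$. Let $F_r$ be the distribution function of $\chi^2_r$. Then, for $\theta=C$ and for $\theta=B$, and whether or not $T\theta=0$,
\[
\sup_{x\in\R}\bigl|\Pr(S^\pi_{n,\theta}\leq x\mid\mathbf X)-F_r(x)\bigr|\to0\quad\text{almost surely.}
\]
\end{theorem}

In particular the supremum tends to zero in probability, which is Theorem~4 of \citet{DS2022}. Since $F_r$ is continuous and strictly increasing on $[0,\infty)$, the $(1-\alpha)$-quantile of the permutation distribution tends to $F_r^{-1}(1-\alpha)$ for $0<\alpha<1$. Consider the test that rejects when $S_{n,\theta}$ exceeds this permutation quantile. By Theorem~\ref{theo:asy} and Slutsky's lemma, its rejection probability tends to $\alpha$ if $T\theta=0$ and to one otherwise.

The whole effect of permuting is captured by the following coupling. Let $Q$ be the distribution of $f(\xi)$ for $\xi\sim\sum_i\kappa_iP_i$. It has finite second moments, and we denote its mean and covariance matrix by $m_0$ and $V_0$.

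\begin{lemma}\label{lem:coupling}
For almost every realization of the observations, regarded as fixed, the following holds. For each $n$ one can construct, jointly with $\pi$, i.i.d.\ vectors $Y_1^*,\ldots,Y_n^*$ with distribution $Q$ and block means $\bar Y_i^*=n_i^{-1}\sum_{j\in J_i}Y_j^*$ such that, for $i=1,\ldots,k$,
\begin{equation}\label{eqn:contrast}
n^{1/2}(\widehat m_i^\pi-\widehat m_1^\pi)=n^{1/2}(\bar Y_i^*-\bar Y_1^*)+o_p(1).
\end{equation}
Moreover,
\begin{equation}\label{eqn:lln}
\widehat m_i^\pi\pto m_0,\qquad \widehat V_i^\pi\pto V_0 .
\end{equation}
\end{lemma}

It is essential that \eqref{eqn:contrast} concerns differences. A single term $n^{1/2}(\widehat m_i^\pi-\bar Y_i^*)$ need not even be bounded, because no rate is assumed in \eqref{eqn:sizes}. The lemma says that this error is asymptotically the same in all groups, and a common shift is annihilated by $T$.

\section{Conclusions}\label{sec:concl}

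The permutation theorem for the MCV reduces to the i.i.d.\ case through two facts. The pooled sample can be matched with an i.i.d.\ sample at a vanishing mean squared cost. After a random permutation, this cost also bounds, up to a constant, the mean squared error of every $n^{1/2}$-scaled contrast.

The proof of Lemma~\ref{lem:coupling} uses nothing about $f$ except square integrability, and the MCV enters Theorem~\ref{theo:perm} only through Lemma~\ref{lem:smooth}. The same proof therefore covers every Wald-type statistic built from estimators of the form \eqref{eqn:plugin}, provided that $g$ is continuously differentiable near $m_0$ and $\nabla g(m_0)\trans V_0\nabla g(m_0)>0$. It gives no rate of convergence. The tests themselves are unchanged, and their finite sample behaviour is documented in the simulations and data examples of \citet{DS2022}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:smooth}}

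(i) Consider a point of $U$ at which $u=\mu$ and $M-uu\trans=\Sigma$ is symmetric, and put $a=\Sigma^{-1}\mu$. The derivative of matrix inversion at $\Sigma$ is $N\mapsto-\Sigma^{-1}N\Sigma^{-1}$. Hence the derivative of $q$ in the direction $(v,\vect N)$ is
\[
2a\trans v-a\trans(N-v\mu\trans-\mu v\trans)a=2(1+a\trans\mu)\,a\trans v-(a\otimes a)\trans\vect N .
\]
Thus $\nabla q=A(\mu,\Sigma)\trans$. Now \eqref{eqn:plugin} follows from $q(\widehat m_i)=\widehat B_i^2$, since $\nabla g=-\frac12q^{-3/2}\nabla q$ for $\theta=C$ and $\nabla g=\frac12q^{-1/2}\nabla q$ for $\theta=B$.

(ii) We argue as in Lemma~1 of \citet{DS2022}. For $b\neq0$, the law of $b\trans\xi$ is not carried by two points. Otherwise the same would hold for some $b\trans X_{i1}$, and any coordinate $t$ of $X_{i1}$ with $b_t\neq0$ would be conditionally two-point distributed. In particular the covariance matrix $\Sigma$ of $\xi$ is positive definite. Since $\mu=E\xi\neq0$, we get $m\in U$ and $a=\Sigma^{-1}\mu\neq0$. By the computation in (i), $\nabla g(m)\trans f(\xi)$ is a non-zero multiple of
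\[
2(1+a\trans\mu)\,a\trans\xi-(a\trans\xi)^2 .
\]
If its variance $\nabla g(m)\trans V\nabla g(m)$ were zero, then $a\trans\xi$ would almost surely solve a fixed quadratic equation and so take at most two values. This has just been excluded. \qed

\subsection{Proof of Lemma \ref{lem:wald}}

Put $K=TD^{1/2}$. The matrix $\Pi=K\trans(KK\trans)^+K$ is the orthogonal projection onto the $r$-dimensional row space of $K$, and $W(v,D)=|\Pi D^{-1/2}v|^2$. This gives the chi-square law. It also shows that $W$ is unchanged when $T$ is replaced by a matrix $L$ whose rows form a basis of the row space of $T$. Hence $W(v,D)=(Lv)\trans(LDL\trans)^{-1}Lv$, which gives continuity and positivity. \qed

\subsection{Proof of Theorem \ref{theo:asy}}

The central limit theorem and the ordinary delta method, applied to the independent means $\widehat m_i$, give the first claim. By Lemma~\ref{lem:smooth} and the law of large numbers, $D$ has positive diagonal and $\widehat D\pto D$. Now apply Lemma~\ref{lem:wald}. If $T\theta=0$, then $S_{n,\theta}=W(n^{1/2}(\widehat\theta-\theta),\widehat D)\dto\chi^2_r$. Otherwise $S_{n,\theta}/n\pto W(\theta,D)>0$. \qed

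\subsection{Proof of Theorem \ref{theo:perm}}

Fix a realization of the observations for which Lemma~\ref{lem:coupling} holds. By Lemma~\ref{lem:smooth}(ii), $m_0\in U$ and $\sigma_0^2=\nabla g(m_0)\trans V_0\nabla g(m_0)>0$. From \eqref{eqn:plugin} and \eqref{eqn:lln} we get
\[
\widehat D^\pi\pto D_0=\diag(\sigma_0^2/\kappa_1,\ldots,\sigma_0^2/\kappa_k).
\]
The variables $G_{ni}=n^{1/2}\nabla g(m_0)\trans(\bar Y_i^*-m_0)$, $i=1,\ldots,k$, are independent. By the central limit theorem, $G_n=(G_{n1},\ldots,G_{nk})\trans\dto N(0,D_0)$, and the right-hand side of \eqref{eqn:contrast} is $O_p(1)$.

With probability tending to one, all $\widehat m_i^\pi$ lie in a ball around $m_0$ that is contained in $U$. The mean value theorem, the continuity of $\nabla g$ and Lemma~\ref{lem:coupling} give
\[
n^{1/2}(\widehat\theta_i^\pi-\widehat\theta_1^\pi)
=\bigl(\nabla g(m_0)+o_p(1)\bigr)\trans n^{1/2}(\widehat m_i^\pi-\widehat m_1^\pi)
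=G_{ni}-G_{n1}+o_p(1).
\]
So $n^{1/2}\widehat\theta^\pi$ differs from $G_n+o_p(1)$ by a multiple of $\one$. Since $T\one=0$, Lemma~\ref{lem:wald} yields
\[
S^\pi_{n,\theta}=W\bigl(G_n+o_p(1),\widehat D^\pi\bigr)\dto\chi^2_r .
\]
With the observations fixed, the law of $S^\pi_{n,\theta}$ is its conditional law given $\mathbf X$. The distribution functions converge uniformly because $F_r$ is continuous. \qed

\subsection{Proof of Lemma \ref{lem:coupling}}

\emph{Matching.} Simple functions are dense in $L^2(Q)$. For each $\ell\geq1$ we can therefore choose a measurable map $s_\ell:\R^p\to\R^p$ with finitely many values and $\int|z-s_\ell(z)|^2\,\mathrm dQ(z)\leq1/\ell$. Consider the countably many functions
\[
h(z)=|z-s_\ell(z)|^2\quad\text{and}\quad h(z)=I\{s_\ell(z)=v\},\qquad \ell\geq1,\ v\in s_\ell(\R^p).
\]
By \eqref{eqn:sizes} and the strong law of large numbers in each group, almost surely
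\begin{equation}\label{eqn:typical}
\frac1n\sum_{j=1}^nh(z_j)\to\int h\,\mathrm dQ\quad\text{for all these }h .
\end{equation}
Fix such a realization. Let $Y=(Y_1,Y_2,\ldots)$ be i.i.d.\ with distribution $Q$ and independent of $\pi$. Almost surely, \eqref{eqn:typical} also holds with $Y_j$ in place of $z_j$. We claim that then
\begin{equation}\label{eqn:cost}
\Delta_n=\min_\tau\frac1n\sum_{j=1}^n|z_j-Y_{\tau(j)}|^2\to0,
\end{equation}
where $\tau$ runs through the permutations of $\{1,\ldots,n\}$.

Indeed, let $s=s_\ell$. For each of the finitely many values $v$ of $s$, the numbers of $j\leq n$ with $s(z_j)=v$ and with $s(Y_j)=v$ differ by $o(n)$. So some $\tau$ satisfies $s(z_j)=s(Y_{\tau(j)})$ for all but $o(n)$ indices $j$. For this $\tau$,
\[
\Delta_n\leq\frac3n\sum_{j=1}^n|z_j-s(z_j)|^2+\frac3n\sum_{j=1}^n|s(z_j)-s(Y_{\tau(j)})|^2+\frac3n\sum_{j=1}^n|s(Y_j)-Y_j|^2 .
\]
The middle term tends to zero because $s$ is bounded. Hence $\limsup\Delta_n\leq6/\ell$ for every $\ell$, which proves \eqref{eqn:cost}.

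\medskip\noindent
\emph{Permuting the pairs.} Now let $\tau$ be the lexicographically first minimizer in \eqref{eqn:cost}, which is a function of $Y$. Put
\[
Y_j^*=Y_{\tau(\pi(j))},\qquad R_j=z_{\pi(j)}-Y_j^* .
\]
Given $Y$, the permutation $\tau\circ\pi$ is uniformly distributed. It is thus independent of $Y$, and so $Y_1^*,\ldots,Y_n^*$ are i.i.d.\ with distribution $Q$.

Given $Y$, the errors $R_1,\ldots,R_n$ are a uniformly random rearrangement of the fixed vectors $z_j-Y_{\tau(j)}$. Hence $E(|R_j|^2\mid Y)=\Delta_n$, and $\rho_n=E(R_j\trans R_{j'}\mid Y)$ is the same for all $j\neq j'$. By the Cauchy--Schwarz inequality, $|\rho_n|\leq\Delta_n$. If $c_1,\ldots,c_n$ are real numbers with sum zero, then $\sum_{j\neq j'}c_jc_{j'}=-\sum_jc_j^2$, and therefore
\begin{equation}\label{eqn:var}
E\Bigl(\Bigl|\sum_{j=1}^nc_jR_j\Bigr|^2\Bigm|Y\Bigr)=(\Delta_n-\rho_n)\sum_{j=1}^nc_j^2\leq2\Delta_n\sum_{j=1}^nc_j^2 .
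\end{equation}
Take $c_j=n^{1/2}\bigl(I\{j\in J_i\}/n_i-I\{j\in J_1\}/n_1\bigr)$. Then $\sum_jc_j^2\leq n/n_i+n/n_1$ is bounded, so the right-hand side of \eqref{eqn:var} tends to zero almost surely. The conditional Markov inequality and bounded convergence give $\sum_jc_jR_j=o_p(1)$. This is \eqref{eqn:contrast}.

\medskip\noindent
\emph{Sample moments.} We have
\[
\frac1{n_i}\sum_{j\in J_i}|R_j|^2\leq\frac n{n_i}\Delta_n=o_p(1),\qquad
\frac1{n_i}\sum_{j\in J_i}|Y_j^*|^2=O_p(1),
\]
and $|zz\trans-yy\trans|\leq|z-y|^2+2|y|\,|z-y|$ for all $y,z\in\R^p$. By the Cauchy--Schwarz inequality, the first and second sample moments of $(z_{\pi(j)})_{j\in J_i}$ thus differ from those of $(Y_j^*)_{j\in J_i}$ by $o_p(1)$. The latter converge in probability to the moments of $Q$ by the law of large numbers. This proves \eqref{eqn:lln}. \qed

\end{document}
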